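# WHEN DOES A SPLINE DENSITY ESTIMATOR DETERMINE ITS SAMPLE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the sample can be read off from the exact values of Ciesielski's spline density estimator of order $r\ge2$ with equally spaced knots and window $h$. A sample of distinct points avoiding the knots is determined by the estimator if and only if any $k$ consecutive cells contain at most $k+r-2$ of its points. Orders $r_n$ admit windows for which, for every bounded density, the estimator is $L_1$-consistent and determines the sample with probability tending to one, if and only if $n^{-1/r_n}\sqrt{r_n}\ln r_n\to\infty$. The critical order is thus $2\ln n/\ln\ln n$. For fixed order and convergent $nh$ we find the limit of the largest expected fraction of observations that can be put on a countable list computed from the estimator.

## 1. Introduction

For $m\ge1$ let $N^{(m)}$ be the cardinal B-spline of order $m$, that is, the density of a sum of $m$ independent variables uniform on $(0,1)$. Fix an order $r\ge2$ and a window $h>0$. The knots are $t_i=(i+\theta)h$, $i\in\mathbf Z$, where $\theta$ is $0$ for even $r$ and $\frac12$ for odd $r$. Put $N_i^{(m)}(x)=N^{(m)}((x-t_i)/h)$. Ciesielski's kernel [5] is

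$$Q(x,y)=h^{-1}\sum_{i\in\mathbf Z}N_i^{(r)}(x)N_i^{(r)}(y).$$

Let $X_1,X_2,\dots$ be independent with density $f$ and distribution $\mu$. The spline density estimator and its error are

$$f_{n,h}(x)=n^{-1}\sum_{j=1}^nQ(x,X_j),\qquad J_n=\int|f_{n,h}-f|.$$

For fixed $r$, Krzykowski [8] proved the counterpart of a theorem of Devroye [6]: $J_n\to0$ in probability for one density if and only if $J_n\to0$ exponentially for all densities, and this happens exactly when $h_n\to0$ and $nh_n\to\infty$. He also pointed out that $f_{n,h}$ stands between kernel estimators and series estimators.

These two types differ in what they retain of the data. A kernel estimator retains everything, since its Fourier transform gives the empirical characteristic function near zero, and hence everywhere. A histogram retains the position of no observation. The spline estimator carries the same information as the sequence

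$$\Phi(X_1,\dots,X_n)=\Big(\sum_{j=1}^nN_i^{(r)}(X_j)\Big)_{i\in\mathbf Z},\tag{1.1}$$

because the B-splines are linearly independent. We ask when it determines the sample, whether it can do so while being consistent, and how many observations it gives away otherwise.

Throughout, $n$, $r$ and $h$ are nonrandom and known, and (1.1) is known exactly. We make no claim about stability under rounding or about the cost of reconstruction.

## 2. The Theorems

The intervals $C_i=(t_i,t_{i+1})$ are called *cells*, and a union of consecutive cells is a *block*. A sample is *regular* if its points are distinct and none is a knot. The random sample is regular almost surely. A regular sample is *sparse* if, for every $k\ge1$, each block of $k$ cells contains at most $k+r-2$ of its points.

A sample is *determined* if no other multiset of $n$ real numbers, regular or not, gives the same estimator. Let $P_n$ be the probability that $X_1,\dots,X_n$ is determined. Put

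$$d=r-1,\qquad \ell=\min\{d,\ 1+d^{-1}\ln n\},\qquad \Lambda=\ell\,n^{-1/d}.$$

**THEOREM A.** (a) *A regular sample is determined if and only if it is sparse.*

(b) *If $f\le M$ and $\varepsilon=Mnh/\Lambda\le1/12$, then $1-P_n\le2(6\varepsilon)^{r-1}$.*

(c) *If $2\le r_n\le n/2$ and $nh_n/\Lambda\to\infty$, then $P_n\to0$ for every density.*

For bounded densities the threshold window is therefore of order $n^{-r/(r-1)}$ when $r$ is fixed, and of order $1/n$ when $1+\ln n\le r\le n/2$. In particular, a consistent estimator of fixed order fails to determine the sample. A slowly growing order changes this.

We say that $J_n\to0$ *exponentially* if for each $\varepsilon>0$ there is $c>0$ with $\Pr\{J_n>\varepsilon\}\le e^{-cn}$ for large $n$.

**THEOREM B.** *For any sequence of orders $r_n\ge2$ the following are equivalent:*

(i) $n^{-1/r_n}\sqrt{r_n}\,\ln r_n\to\infty$;

(ii) *for some windows $h_n$ and some density, $J_n\to0$ in probability and $\liminf P_n>0$;*

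(iii) *for some windows $h_n$, $J_n\to0$ exponentially for all densities and $P_n\to1$ for all bounded densities.*

Condition (i) holds for $r_n=\lceil2\ln n/\ln\ln n\rceil$. It fails if $r_n\le c\ln n/\ln\ln n$ with $c<2$. When $r_n=o(n)$, boundedness cannot be omitted in (iii): some density gives mass at least $4r_n/n$ to a single cell for infinitely many $n$.

We turn to single observations. A *list* assigns to each value $a$ of $\Phi$ a set $\mathcal L(a)\subset\mathbf R$ of Lebesgue measure zero, with $\{(t,a):t\in\mathcal L(a)\}$ Borel. It is *faultless* if almost surely it contains only sample points. With $X=(X_1,\dots,X_n)$, let

$$p_n=\sup_{\mathcal L}\Pr\{X_1\in\mathcal L(\Phi(X))\},$$

and let $q_n\le p_n$ be the same supremum over faultless lists. Thus $q_n$ is the largest expected fraction of the sample that can be reconstructed without error. The number $p_n$ is the largest expected fraction that can be recognized by a test which almost surely rejects a new independent observation. Define

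$$W_r(\lambda)=\sum_{k=1}^{r-1}\frac{(-k\lambda)^{r-1-k}}{(r-1-k)!}\,e^{k\lambda},\qquad \tau_r=1-\frac1{W_r},\qquad \tau_r'(\infty)=0 .$$

**THEOREM C.** *Let $f$ be any density.*

(a) *If $r\ge2$ is fixed and $nh_n\to s\in[0,\infty]$, then*

$$p_n\to\int_{\{f>0\}}f(x)\,\tau_r'(sf(x))\,dx .$$

*Moreover, for fixed $r$ and arbitrary windows, $p_n\to0$ if and only if $nh_n\to\infty$.*

(b) *If $r_n\to\infty$, $r_n=o(n)$, $nh_n\to s\in(0,\infty)$, and the set $\{f=1/s\}$ has measure zero, then*

$$\lim p_n=\lim q_n=\int_{\{sf<1\}}f .$$

For example, $\tau_2'(\lambda)=e^{-\lambda}$. Part (a) adds a condition to the equivalences of [8]: when $r$ is fixed and $h_n\to0$, the estimator is consistent exactly when it exposes a vanishing fraction of the sample. In part (b) the estimator is consistent (Lemma 3), and yet there is a phase transition at one expected observation per cell.

The closest earlier result known to us is that of Dragotti, Vetterli and Blu [7] on sampling streams of point masses. They reconstruct the masses from (1.1), with an algorithm and with unknown weights, provided that $2K\le r$ and every interval of length $2Krh$ contains at most $K$ masses. This sufficient condition allows on average one point in $2r$ cells, whereas consistency requires many points in $\sqrt r$ cells. Theorem A(a) gives the exact condition for unit weights, and it allows one point in every cell.

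Amir et al. [1] showed that sums of piecewise linear functions are never injective on all multisets of $n\ge2$ real numbers. For recovery from power sums see [10]. Our uniqueness proof belongs to the tradition of moment theory for weak Chebyshev systems; see Micchelli and Pinkus [11]. The function $W_r$ comes from the classical theory of the finite M/D/1 queue (cf. [4]). Obtaining $p_n$ by differentiating an expected rank is analogous to the area theorem of coding theory [2].

The proofs rest on two lemmas. For $t$ not a knot let $v(t)=(N_i^{(d)}(t))_{i\in\mathbf Z}$. For a finite regular set $A$ let $V(A)$ be the span of the vectors $v(t)$, $t\in A$, and let $\rho(A)=\dim V(A)$. We have

$$h\,(N_i^{(r)})'=N_i^{(d)}-N_{i+1}^{(d)},\tag{2.1}$$

and differencing is injective on finitely supported sequences. Hence, at a regular vector $x$, the columns of the Jacobian of $\Phi$ are the images of $v(x_1),\dots,v(x_n)$ under one fixed injective linear map.

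We use the total positivity theorem for B-splines [3]: if $i_1<\dots<i_m$, and $u_1<\dots<u_m$ are not knots, then

$$\det\big[N^{(d)}_{i_a}(u_b)\big]_{a,b=1}^m\ge0,\tag{2.2}$$

with strict inequality exactly when all diagonal entries are positive.

**LEMMA 1.** *A regular set $\xi_1<\dots<\xi_m$ is sparse if and only if the vectors $v(\xi_l)$ are linearly independent. In that case there are $i_1<\dots<i_m$ with $N^{(d)}_{i_l}(\xi_l)>0$ for all $l$.*

*Proof.* For $t\in C_i$ the support of $v(t)$ is $\{i-d+1,\dots,i\}$. The points of a block of $k$ cells therefore involve only $k+d-1$ coordinates, so independence implies sparseness.

Conversely, let the set be sparse, let $\xi_l\in C_{c_l}$, and put

$$i_l=\max_{a\le l}\,(c_a-d+1+l-a).$$

These integers increase strictly, and $i_l\ge c_l-d+1$. Sparseness gives $l-a+1\le c_l-c_a+d$ for $a\le l$, whence $i_l\le c_l$. So $N^{(d)}_{i_l}(\xi_l)>0$, and (2.2) gives independence. ∎

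Consequently $\rho(A)$ is the size of every maximal sparse subset of $A$, and it depends only on the numbers of points in the cells. Call a cell *saturated* by $A$ if adding a new point of that cell leaves $\rho(A)$ unchanged. Then

$$\{t:\ v(t)\in V(A)\}=A\cup\{\text{cells saturated by }A\}.\tag{2.3}$$

If a cell is saturated, it lies in a block of $k$ cells containing $k+d-1$ points of a maximal sparse subset of $A$. The vectors of these points span all coordinates involved in the block, so the whole block is saturated. Thus, apart from knots, the saturated cells form at most $|A|/d$ intervals.

**LEMMA 2.** *The sequence $R(m)=E\rho(\{X_1,\dots,X_m\})$ is concave, and*

$$p_n=R(n)-R(n-1),\qquad q_n\ge R(n+1)-R(n)-3d^{-1/3}-n^{-1/2}.$$

*The supremum $p_n$ is attained by a countable list that does not depend on $f$.*

*Proof.* The increment $R(m+1)-R(m)$ is the expected $\mu$-measure of the cells not saturated by $X_1,\dots,X_m$. It is nonincreasing in $m$.

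On the regular part of a product of $n$ cells, $\Phi$ is a smooth map into a finite-dimensional coordinate space. Its rank is constant by Lemma 1. By the constant rank theorem, the regular vectors are covered by countably many open sets $O_\alpha$ of regular vectors, each within a product of cells, with the following properties. The image $M_\alpha=\Phi(O_\alpha)$ is an embedded manifold, and in suitable coordinates $\Phi:O_\alpha\to M_\alpha$ is a coordinate projection of an open cube. Let $\sigma_\alpha:M_\alpha\to O_\alpha$ be a smooth right inverse. Recall that the preimage of a null set under a submersion is null.

*The value of $p_n$.* Whether $v(x_1)$ belongs to $V(\{x_2,\dots,x_n\})$ is the same for all $x\in O_\alpha$.

If it does not, every vector in the kernel of the Jacobian has first coordinate zero. Since the fibres in $O_\alpha$ are connected, $x_1$ is then the first coordinate of $\sigma_\alpha(\Phi(x))$. So the countable list of first coordinates of all $\sigma_\alpha(a)$ contains $x_1$.

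If it does, the kernel contains a vector with nonzero first coordinate. Then $x\mapsto(x_1,\Phi(x))$ is a submersion of $O_\alpha$ into $\mathbf R\times M_\alpha$. By Fubini's theorem the graph of any list is null in $\mathbf R\times M_\alpha$. Hence the event $\{X\in O_\alpha,\ X_1\in\mathcal L(\Phi(X))\}$ has probability zero.

Together the two cases give

$$p_n=\Pr\{v(X_1)\notin V(\{X_2,\dots,X_n\})\}=R(n)-R(n-1).$$

*A faultless list.* Given $a\in\bigcup M_\alpha$, choose the first $M_\beta$ of smallest dimension that contains $a$. Put $y=\sigma_\beta(a)$, and list the coordinates of $y$ that lie in cells not saturated by $y$. This is a Borel rule.

Let $X\in O_\alpha$ and $a=\Phi(X)$. There are only countably many pairs $(\alpha,\beta)$. By the Lebesgue density theorem, $a$ is therefore almost surely a density point of $M_\alpha\cap M_\beta$ in $M_\alpha$. At such a point each tangent direction of $M_\alpha$ is a limit of directions of chords of $M_\beta$, so $T_aM_\alpha\subset T_aM_\beta$. As $\dim M_\beta\le\dim M_\alpha$, the tangent spaces coincide.

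By (2.1), this means $V(X)=V(y)$. Taking isolated points in (2.3), we see that the list consists exactly of the observations outside $S$, the union of the cells saturated by $X$.

Let $\mu_n$ be the empirical measure. Divide the line into $L=\lceil nd^{-2/3}\rceil$ intervals $B$ with $\mu(B)=1/L$. Since $S$ consists of at most $n/d$ intervals,

$$\mu_n(S)\le\mu(S)+\frac{2n}{dL}+\sum_B|\mu_n(B)-\mu(B)|.$$

The last sum has expectation at most $\sqrt{L/n}\le d^{-1/3}+n^{-1/2}$. Finally, $q_n\ge1-E\mu_n(S)$ and $1-E\mu(S)=R(n+1)-R(n)$. ∎

The limit statements below hold along subsequences as well, with the same proofs.

## 3. Proof of Theorem A

**(a)** Let $x$ be regular and not sparse. Near $x$ the map $\Phi$ has constant rank less than $n$, so its fibre through $x$ contains a curve. The points of this curve close to $x$ are not permutations of $x$. Thus $x$ is not determined.

Now let $x$ be sparse, and suppose that a different multiset $y$ of size $n$ has $\Phi(y)=\Phi(x)$. The step function

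$$D(t)=\#\{j:x_j\le t\}-\#\{j:y_j\le t\}$$

is nonzero, integer-valued and compactly supported, and $\int N_i^{(r)}\,dD=0$ for all $i$. Integration by parts and (2.1) show that $\int DN_i^{(d)}$ does not depend on $i$. It vanishes for large $i$, so

$$\int D\,N_i^{(d)}=0\qquad(i\in\mathbf Z).\tag{3.1}$$

Let $I_1<\dots<I_m$ be the maximal open intervals on which $D$ has a constant nonzero sign. Let $\xi_l$ be the left end of $I_l$ if that sign is positive, and the right end if it is negative. Then $D$ jumps upwards at $\xi_l$, so $\xi_l$ is a point of $x$.

The points of $x$ are distinct, so upward jumps have size one. Such a jump cannot lead from a negative value to a positive one, and therefore $\xi_1<\dots<\xi_m$. This subset of $x$ is sparse. Choose $i_1<\dots<i_m$ for it by Lemma 1. By multilinearity,

$$\det\Big[\int_{I_b}|D|\,N^{(d)}_{i_a}\Big]_{a,b}=\int_{I_1\times\dots\times I_m}\det\big[N^{(d)}_{i_a}(u_b)\big]\prod_b|D(u_b)|\,du .$$

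By (2.2) the integrand is nonnegative, and it is positive when each $u_b$ is close to $\xi_b$. So the determinant on the left is positive. But by (3.1) its columns, taken with the signs of $D$, add up to zero. This is a contradiction.

**(b)** If the sample is not sparse, then for some $j\ge0$ a block of $j+1$ cells contains at least $j+d+1$ observations. Some observation then has $j+d$ others within distance $(j+1)h$ to its right. Since $Mnh=\varepsilon\Lambda$ and $n\Lambda^d=\ell^d$, the probability of this is at most

$$n\,\frac{((j+1)\varepsilon\Lambda)^{j+d}}{(j+d)!}\le n(e\varepsilon\Lambda)^{j+d}\Big(\frac{j+1}{d}\Big)^d=(e\varepsilon)^{j+d}\Lambda^j\Big(\frac{(j+1)\ell}{d}\Big)^d .$$

The definition of $\ell$ gives

$$\frac{(j+1)\ell}d\le1+\frac{j\ell}d\le2e^{j\ell/(2d)},\qquad \Lambda e^{\ell/2}\le\ell e^{1-\ell/2}\le2 .$$

The bound is therefore at most $(2e\varepsilon)^{j+d}$. Summing over $j$ proves (b).

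**(c)** Choose $T$ with $\mu[-T,T]\ge3/4$. By passing to subsequences it is enough to consider two cases.

Suppose first that $d>\frac14\ln n$. Then $\Lambda\ge e^{-4}$, so $nh\to\infty$ and $[-T,T]$ is covered by a block of $o(n)$ cells. With probability tending to one this block contains more than $2n/3$ observations. Since $r\le n/2$, the sample is then not sparse for large $n$.

Suppose next that $d\le\frac14\ln n$. Fix $K\ge2e^3$ and put

$$k=\lceil d/\ell\rceil,\qquad m=k+d,\qquad \nu=\min\{Kk\Lambda,m\},\qquad p=2\nu/n .$$

Note that $m\le2d\le\frac12\ln n$. Divide the line into blocks of $k$ cells. The blocks that meet $[-T,T]$ and have $\mu$-measure less than $p$ have total measure at most

$$\Big(\frac{2T}{kh}+2\Big)p\le\frac{4TK\Lambda}{nh}+\frac{4m}n\to0 .$$

For large $n$ the blocks of measure at least $p$ thus carry mass at least $\frac12$. From them we can cut at least $1/(4p)$ disjoint sets of measure $p$, each within one block. A sparse sample has fewer than $m$ points in each of these sets.

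Let $Z$ be a Poisson variable with mean $n/2$, independent of the $X_j$. The numbers of $X_1,\dots,X_Z$ in our sets are independent Poisson variables with mean $\nu$. Using $m!\le m^{m-1}$, we obtain

$$P_n\le\Pr\{Z>n\}+e^{-H},\qquad H=\frac1{4p}\cdot\frac{e^{-\nu}\nu^m}{m!}\ge\frac n8\,e^{-m}\Big(\frac\nu m\Big)^{m-1}.$$

If $\nu=m$, then $H\ge\sqrt n/8$. Otherwise $\nu/m\ge\frac12Kn^{-1/d}$. We also have $(k-1)\ln n\le d^2$, because either $\ell=d$ and $k=1$, or $\ell>d^{-1}\ln n$. Hence

$$H\ge\tfrac18e^{-2d}(K/2)^d\,n^{-(k-1)/d}\ge\tfrac18\Big(\frac K{2e^3}\Big)^d\ge\frac K{16e^3}.$$

Thus $\limsup P_n\le\exp(-K/(16e^3))$, and $K$ is arbitrarily large. ∎

## 4. Proof of Theorem B

We need a form of the consistency theorem in which the order may vary. Its proof adapts the arguments of [6] and [8].

**LEMMA 3.** *Let $r_n\ge2$ and $b=h_n\sqrt{r_n}$. If $b\to0$ and $nb\to\infty$, then $J_n\to0$ exponentially for all densities. If $J_n\to0$ in probability for some density, then $nb\to\infty$.*

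*Proof.* The kernel $Q$ is symmetric and $Q(\cdot,y)$ is a density. We claim that, with an absolute constant $C$,

$$Q\le C/b,\qquad \int|x-y|\,Q(x,y)\,dx\le2b.\tag{4.1}$$

The first bound follows from $\max N^{(r)}\le C/\sqrt r$, a consequence of the local limit theorem. For the second, let $S,S'$ be sums of $d$ uniform variables and let $U$ be uniform, all independent. Write $y=(u+\theta)h$. Then $N_i^{(r)}(y)=\Pr\{\lfloor u-S\rfloor=i\}$, so $Q(\cdot,y)$ is the density of

$$y+h\,(S'-S+U-\{u-S\}),$$

where the braces denote the fractional part. The mean distance from $y$ is at most $h(\sqrt{d/6}+1)\le2b$.

Put $\Delta(g)=\iint Q(x,y)|g(x)-g(y)|\,dx\,dy$. This is a seminorm bounded by $2\|g\|_1$. By (4.1) and symmetry, $\Delta(g)=O(b)$ for compactly supported Lipschitz $g$. Hence $\Delta(f)\to0$ whenever $b\to0$.

We have $\|Ef_{n,h}-f\|_1\le\Delta(f)$ and $\operatorname{Var}f_{n,h}(x)\le C(nb)^{-1}Ef_{n,h}(x)$. So, for every $T$,

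$$EJ_n=2E\int(f-f_{n,h})_+\le2\mu([-T,T]^c)+2\Delta(f)+2\sqrt{2TC/(nb)} .$$

Thus $b\to0$ and $nb\to\infty$ give $EJ_n\to0$. Changing one observation changes $J_n$ by at most $2/n$. The bounded differences inequality [9] yields $\Pr\{J_n>EJ_n+\varepsilon\}\le e^{-n\varepsilon^2/2}$, which proves the first assertion.

Suppose now that $nb\le c$ along a subsequence. Put $\delta=4c/n$ and $m(x)=\mu[x-\delta,x+\delta]$. By (4.1), $\int_{|y-x|>\delta}Q(x,y)\,dy\le\frac12$. Integrate $f-f_{n,h}$ over the points having no observation within distance $\delta$. This gives

$$\begin{aligned}EJ_n&\ge\int(1-m(x))^{n-1}\Big[f(x)(1-m(x))-\int_{|y-x|>\delta}Q(x,y)f(y)\,dy\Big]dx\\&\ge\int f\,(1-m)^{n-1}\big(\tfrac12-m\big)-\Delta(f).\end{aligned}$$

Almost everywhere $nm(x)\to8cf(x)$. The last expression therefore tends to $\frac12\int fe^{-8cf}>0$. Since $J_n\le2$, it cannot converge to zero in probability. ∎

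We now prove the theorem. Put $\omega_n=\Lambda\sqrt{r_n}$ and $u=d^{-1}\ln n$. Then $\omega_n$ and the expression in (i) are, respectively,

$$\sqrt r\,e^{-u}\min\{d,1+u\}\qquad\text{and}\qquad \sqrt r\,e^{-u+u/r}\ln r .$$

For $u\ge\ln r$ both are bounded by an absolute constant. For $u\le\frac14\ln r$, which forces $r\to\infty$, both are at least $r^{1/4}\ln2$. In the remaining range their ratio lies between two positive absolute constants. So (i) is equivalent to $\omega_n\to\infty$.

(i) ⇒ (iii). Choose $h_n$ so that $nb=\min\{\omega_n,n\}^{1/2}$. Then $b\to0$, $nb\to\infty$ and $nh_n/\Lambda=nb/\omega_n\to0$. Apply Lemma 3 and Theorem A(b).

(iii) ⇒ (ii) is immediate.

(ii) ⇒ (i). Lemma 3 gives $nb\to\infty$. If $\omega_n$ were bounded along a subsequence, then $nh_n/\Lambda\to\infty$ along it. Also $r_n\le n/2$ eventually along it, because $d\ge\ln n$ implies $\omega_n\ge\sqrt{r_n}/e$. Theorem A(c) would then contradict $\liminf P_n>0$. ∎

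## 5. Proof of Theorem C

We compute the expected rank first for a constant intensity and then for a general density.

**LEMMA 4.** *Let $r$ be fixed, and let $A$ be a homogeneous Poisson process on a block of $k$ cells, with mean $\lambda>0$ per cell. Then $E\rho(A)/k\to\tau_r(\lambda)$ as $k\to\infty$.*

*Proof.* Let $Y_i$ be the number of points in the $i$-th cell. Scan the cells from left to right, and keep in each as many points, say $\kappa_i$, as sparseness permits. The kept set is a maximal sparse subset, so $\rho(A)=\sum\kappa_i$.

Let $w_i$ be the maximum of $\sum_{j=a}^i(\kappa_j-1)$ over $1\le a\le i+1$, the empty sum being zero. Sparseness at step $i$ means $w_{i-1}+\kappa_i\le d$. Therefore

$$w_i=\big(\min\{w_{i-1}+Y_i,\,d\}-1\big)_+,\qquad \rho(A)=k+w_k-\#\{i:\ w_{i-1}=Y_i=0\}.$$

The $w_i$ form an irreducible Markov chain on $\{0,\dots,d-1\}$. If $\pi$ is its stationary law, then $E\rho(A)/k\to1-\pi_0e^{-\lambda}$.

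The truncation at $d$ does not affect the balance equations of the states $0,\dots,d-2$. In terms of $\Pi(z)=\sum\pi_jz^j$, these equations read

$$z\Pi(z)\equiv\Pi(z)e^{\lambda(z-1)}+\pi_0e^{-\lambda}(z-1)\pmod{z^d}.$$

Consequently

$$\frac{\Pi(z)}{1-z}\equiv\frac{\pi_0e^{-\lambda}}{e^{\lambda(z-1)}-z}=\pi_0e^{-\lambda}\sum_{j\ge1}z^{j-1}e^{j\lambda(1-z)}\pmod{z^d}.$$

Comparing the coefficients of $z^{d-1}$ gives $1=\pi_0e^{-\lambda}W_r(\lambda)$. ∎

**LEMMA 5.** *Let $nh_n\to s\in(0,\infty)$. Put $\tau=\tau_r$ if $r$ is fixed, and $\tau(\lambda)=\min\{\lambda,1\}$ if $r_n\to\infty$ and $r_n=o(n)$. Then, for every $t>0$,*

$$n^{-1}R(\lfloor tn\rfloor)\to\Psi(t)=s^{-1}\int\tau(stf),$$

*where $R$ is computed with $h_n$ and $r_n$.*

*Proof.* For integrable $g\ge0$, let $nF_n(g)$ be the expected value of $\rho$ for a Poisson process of intensity $ng$. Adding a point increases $\rho$ by $0$ or $1$. Coupling therefore shows that

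- $n^{-1}R(\lfloor tn\rfloor)-F_n(tf)\to0$;
- $|F_n(g)-F_n(\tilde g)|\le\|g-\tilde g\|_1$;
- $\tau$ is nondecreasing and 1-Lipschitz, with $\tau(0)=0$.

So it suffices to prove $F_n(g)\to s^{-1}\int\tau(sg)$ for step functions $g$.

If a knot separates two sets $A$ and $B$, then $V(A)$ and $V(B)$ have at most $d-1$ coordinates in common. Hence

$$0\le\rho(A)+\rho(B)-\rho(A\cup B)\le d-1=o(n).$$

The cells containing jumps of $g$ hold $O(1)$ points on average. We may thus treat each step separately. A step of length $l$ and height $c$ contains $k\sim ln/s$ cells, each with mean $\lambda_n\to sc$. It remains to see that $E\rho/k\to\tau(sc)$ on these cells. For fixed $r$ this follows from Lemma 4 and the Lipschitz bound.

For growing $r$ we have $E\rho\le\min\{k\lambda_n,\ k+d-1\}$ with $d=o(k)$, which gives the upper bound. For the lower bound, split the cells into groups of $u$ consecutive cells and keep at most $u$ points in each group. A block of $k'$ cells then contains at most $k'+2u-2$ kept points, so the kept set is sparse once $d\ge2u-1$. Therefore

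$$\liminf E\rho/k\ge u^{-1}E\min\{Y,u\},$$

where $Y$ is Poisson with mean $usc$. Let $u\to\infty$. ∎

We now prove the theorem. Let $0<s<\infty$. In both (a) and (b), dominated convergence shows that $\Psi$ is differentiable at $1$, with

$$\Psi'(1)=\int f\,\tau'(sf).$$

In (b) this uses the assumption on $\{f=1/s\}$, and the integral equals $\int_{\{sf<1\}}f$.

By concavity, $R(n)-R(n-1)$ and $R(n+1)-R(n)$ lie between the difference quotients of $R$ over $[n,\lfloor(1+\delta)n\rfloor]$ and over $[\lfloor(1-\delta)n\rfloor,n]$. Apply Lemma 5 and let $\delta\to0$. Both increments tend to $\Psi'(1)$. Lemma 2 now gives (b), and also the limit in (a) for $0<s<\infty$.

Let $r$ be fixed. If $s=\infty$, then for every $T$ concavity gives

$$p_n\le\frac{R(n)}n\le\mu([-T,T]^c)+\frac{2T/h+d+1}{n},$$

so $p_n\to0$.

If $s=0$, Lebesgue's differentiation theorem shows that, with probability tending to one, no other observation lies within $dh$ of $X_1$. The support of $v(X_1)$ is then disjoint from those of the other $v(X_j)$. So $p_n\to1=\tau_r'(0)$.

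Finally, Lemma 5 for the uniform density on $(0,1)$ and $s=1$ shows that $\tau_r$ is concave. It is also nondecreasing, analytic and nonconstant. Hence $\tau_r'>0$ on $[0,\infty)$, and the limit in (a) is positive for every finite $s$. Passing to subsequences along which $nh_n$ converges, we conclude that $p_n\to0$ if and only if $nh_n\to\infty$. ∎
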